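# A Short Proof of Time-Reversal for Reflected Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflected diffusion models rest on a theorem of Fishman et al. (2023): run backwards, a reflected Brownian motion is a reflected diffusion whose drift is the score. Their proof creates two boundary terms, a local-time integral and a surface integral, and needs a separate result to match them. We give a proof in which neither term appears. After the reflection process is eliminated from the statement, the theorem reduces to three expectations that cancel. The argument uses no formula for the local time, no reversibility and no change of measure. It covers every bounded smooth domain, every initial distribution and the whole closed time interval.

## 1 Introduction

A diffusion model corrupts data with a *noising* process and generates samples by simulating that process backwards (Song et al., 2021). When the data must lie in a domain $\mathcal M$, reflected Brownian motion is a natural choice of noise (Fishman et al., 2023; Lou & Ermon, 2023). One then needs an equation for its *time-reversal*. This is supplied by Theorem 3.2 of Fishman et al. (2023), according to which the reversed process solves a Skorokhod problem with drift $\nabla\log p_{T-t}$.

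The difficulty lies in the reflection term, which is singular in time and is carried by the visits to $\partial\mathcal M$. Computing expectations that involve it requires a link between the boundary local time and the surface measure.

In this work we show that no such expectation has to be computed. We use two observations: (i) the reflection term is the difference between the driving noise and the displacement, so it can be substituted away; and (ii) the correlation of the displacement with the future is governed by a continuity equation with *no flux* through the boundary. The theorem is stated in Section 3 and proved in full in Appendix A.

## 2 Background

**Skorokhod problem.** Let $\mathcal M\subset\mathbb R^d$ be a bounded connected open set with smooth boundary and outward unit normal $\mathbf n$. Convexity is not required. Let $W$ be a Brownian motion for a filtration $(\mathcal F_t)_{t\ge0}$, and let $X_0$ be $\mathcal F_0$-measurable with an arbitrary law $p_0$ on $\overline{\mathcal M}$. The reflected Brownian motion is given by the unique continuous adapted pair $(X,k)$, with $X$ in $\overline{\mathcal M}$ and $k$ of locally bounded variation, such that

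$$
X_t=X_0+W_t-k_t, \tag{1}
$$

$$
|k|_t=\int_0^t\mathbf 1_{X_s\in\partial\mathcal M}\,\mathrm d|k|_s,\qquad k_t=\int_0^t\mathbf n(X_s)\,\mathrm d|k|_s \tag{2}
$$

(Lions & Sznitman, 1984). Here $|k|_t$ is the total variation of $k$ on $[0,t]$.

**Neumann heat kernel.** Besides textbook stochastic calculus (Revuz & Yor, 1999), we use two classical facts. Both concern the forward process only.

* **(H1)** $X$ is an $(\mathcal F_t)$-Markov process whose transition density $q_t(x,y)$ is the Neumann heat kernel. This kernel is smooth and positive on $(0,\infty)\times\overline{\mathcal M}\times\overline{\mathcal M}$. In each space variable it satisfies $\partial_tq=\frac12\Delta q$, with $\partial_{\mathbf n}q=0$ on $\partial\mathcal M$ (Itô, 1957; Sato & Ueno, 1965).
* **(H2)** There is a constant $C$ such that $\int_{\mathcal M}\|\nabla_yq_t(x,y)\|\,\mathrm dy\le Ct^{-1/2}$ for all $t>0$ and $x\in\overline{\mathcal M}$. This is the Gaussian bound $\|\nabla_y q_t(x,y)\|\le c\,t^{-(d+1)/2}e^{-\|x-y\|^2/(ct)}$ integrated over $y$ (Wang & Yan, 2010, Theorem 1.1; see also Winkler, 2010, Lemma 1.3).

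By (H1), for $t>0$ the density $p_t(y)=\int q_t(x,y)\,p_0(\mathrm dx)$ of $X_t$ is smooth and positive on $\overline{\mathcal M}$, and

$$
\partial_tp_t=\tfrac12\Delta p_t,\qquad \partial_{\mathbf n}p_t=0 \text{ on }\partial\mathcal M. \tag{3}
$$

The only role of (H2) is to make the score integrable near time zero when $p_0$ is rough:

$$
\mathbb E\int_0^t\|\nabla\log p_u(X_u)\|\,\mathrm du=\int_0^t\!\!\int_{\mathcal M}\|\nabla p_u\|\,\mathrm dx\,\mathrm du\le 2C\sqrt t. \tag{4}
$$

## 3 Time-Reversal without Boundary Terms

**Time-reversal.** Fix $T>0$. For $t\in[0,T]$ set

$$
\overleftarrow X_t=X_{T-t},\qquad \overleftarrow k_t=k_T-k_{T-t},
$$

and let $(\mathcal G_t)_{t\in[0,T]}$ be the completed natural filtration of $\overleftarrow X$.

**Theorem 3.1.** *There is a $(\mathcal G_t)$-Brownian motion $B$ such that, almost surely, for all $t\in[0,T]$,*

$$
\overleftarrow X_t=\overleftarrow X_0+B_t+\int_0^t\nabla\log p_{T-s}(\overleftarrow X_s)\,\mathrm ds-\overleftarrow k_t. \tag{5}
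$$

*The process $\overleftarrow k$ is continuous, adapted to $(\mathcal G_t)$ and of bounded variation, and*

$$
|\overleftarrow k|_t=\int_0^t\mathbf 1_{\overleftarrow X_s\in\partial\mathcal M}\,\mathrm d|\overleftarrow k|_s,\qquad \overleftarrow k_t=\int_0^t\mathbf n(\overleftarrow X_s)\,\mathrm d|\overleftarrow k|_s. \tag{6}
$$

This contains Theorem 3.2 of Fishman et al. (2023). To index the processes by all $t\ge0$, as is done there, put $B_t=B_T+W_t-W_T$ and $\overleftarrow k_t=\overleftarrow k_T$ for $t>T$.

**Eliminating the reflection.** Equation (5) leaves no choice for $B$. Substituting $k_t=X_0+W_t-X_t$ shows that (5) is equivalent to $B_t=N_{T-t,T}$, where

$$
N_{s,t}=(W_t-W_s)-\int_s^t\nabla\log p_u(X_u)\,\mathrm du-2(X_t-X_s). \tag{7}
$$

The process $k$ no longer appears. The substance of the theorem is that $\mathbb E[N_{s,t}\mid X_t]=0$. To prove this, we correlate the three terms of (7) with a future observation whose conditional expectation at time $u$ is $v_u(X_u)$. The three correlations are the space-time integrals of

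$$
p\nabla v,\qquad v\nabla p,\qquad p\nabla v-v\nabla p,
$$

so they cancel in (7). See Appendix A for the proof.

## 4 Related Work

**Time-reversal of reflected diffusions.** The formula predates its use in generative modelling; see Cattiaux (1988) and Petit (1997). Holk et al. (2024) quote Cattiaux's theorem on $[0,T)$ for an enlargement of the reversed filtration. Korolev et al. (2026) start from that form of the result and treat the terminal time separately. Our contribution is the proof, not the formula.

**Origin of the ingredients.** Testing increments against a solution of the backward Kolmogorov equation is the method of Haussmann & Pardoux (1986). Solved for $X_t-X_s$, equation (7) is a forward-backward martingale decomposition in the sense of Lyons & Zheng (1988). For representations of this kind for reflected diffusions, see Rozkosz & Słomiński (2000). Reading the backward drift from a continuity equation goes back to Nelson (1967). We have not seen these ideas combined into the direct verification given here.

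**Change of measure.** Another short route, in the spirit of Föllmer (1985) and Cattiaux et al. (2023), runs as follows. One shows that the stationary process is reversible, expresses the reversed law as a Doob transform of it, and applies Girsanov's theorem. Shkolnikov & Karatzas (2013) use a change of measure for reflection in the orthant. Along this route a singular $p_0$ calls for a localisation, because the two path measures are then mutually singular on $[0,T]$. Identifying the reversed reflection term as $k_T-k_{T-t}$ takes a further argument. Our proof needs none of these steps, since it stays under the original measure and gives $B$ and $\overleftarrow k$ by explicit formulas.

**Comparison with Fishman et al. (2023).** We keep their candidate for $B$, their use of the backward equation, and their conclusion by Lévy's theorem. The central computation is different. They apply Itô's formula to the product $X_u\,v_u(X_u)$, which produces an integral against $\mathrm dk$. They then integrate $p\nabla v$ by parts, which produces an integral over $\partial\mathcal M$. The two are matched by their Lemma G.2, an extension of a local-time theorem of Burdzy et al. (2004). We apply Itô's formula only to $v$, whose normal derivative vanishes, and the divergence theorem only to fields tangent to the boundary. This removes both boundary terms and the need for that lemma.

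## 5 Discussion

The time-reversal of reflected Brownian motion follows from the forward and backward heat equations, with no information on the law of the local time. The analytic work consists of one application of Itô's formula and one integration by parts.

Like the theorem of Fishman et al. (2023), our statement assumes a smooth boundary. Since (7) involves neither the normal nor the surface measure, the same approach may be convenient for domains with corners, such as polytopes. It would require a weak substitute for (H1), which we do not develop here.

## References

K. Burdzy, Z.-Q. Chen and J. Sylvester. The heat equation and reflected Brownian motion in time-dependent domains. *Ann. Probab.* 32, 2004.

P. Cattiaux. Time reversal of diffusion processes with a boundary condition. *Stochastic Process. Appl.* 28, 1988.

P. Cattiaux, G. Conforti, I. Gentil and C. Léonard. Time reversal of diffusion processes under a finite entropy condition. *Ann. Inst. H. Poincaré Probab. Statist.* 59, 2023.

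N. Fishman, L. Klarner, V. De Bortoli, E. Mathieu and M. Hutchinson. Diffusion models for constrained domains. *Trans. Mach. Learn. Res.*, 2023. arXiv:2304.05364.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. *Lecture Notes in Control and Information Sciences* 69, 1985.

U. G. Haussmann and E. Pardoux. Time reversal of diffusions. *Ann. Probab.* 14, 1986.

A. Holk, C. Strauch and L. Trottner. Statistical guarantees for denoising reflected diffusion models. arXiv:2411.01563, 2024.

S. Itô. Fundamental solutions of parabolic differential equations and boundary value problems. *Japan. J. Math.* 27, 1957.

K. Korolev, A. Goldman, T. Gritsaev et al. Numerical integration on bounded domains via learned reflected diffusions. arXiv:2610.40499, 2026.

P.-L. Lions and A.-S. Sznitman. Stochastic differential equations with reflecting boundary conditions. *Comm. Pure Appl. Math.* 37, 1984.

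A. Lou and S. Ermon. Reflected diffusion models. *ICML*, 2023.

T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

E. Nelson. *Dynamical Theories of Brownian Motion.* Princeton University Press, 1967.

F. Petit. Time reversal and reflected diffusions. *Stochastic Process. Appl.* 69, 1997.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion.* Springer, 3rd edition, 1999.

A. Rozkosz and L. Słomiński. Stochastic representation of reflecting diffusions corresponding to divergence form operators. *Studia Math.* 139, 2000.

K. Sato and T. Ueno. Multi-dimensional diffusion and the Markov process on the boundary. *J. Math. Kyoto Univ.* 4, 1965.

M. Shkolnikov and I. Karatzas. Time-reversal of reflected Brownian motions in the orthant. arXiv:1307.4422, 2013.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

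F.-Y. Wang and L. Yan. Gradient estimate on the Neumann semigroup and applications. arXiv:1009.1965, 2010.

M. Winkler. Aggregation vs. global diffusive behavior in the higher-dimensional Keller–Segel model. *J. Differential Equations* 248, 2010.

---

# Supplementary Material

## A Proof of the time-reversal formula

We first establish the cancellation described in Section 3. The variable $N_{s,t}$ defined in (7) is $\mathcal F_t$-measurable, and it is integrable by (4).

**Lemma A.1.** *For all $0\le s<t$, we have $\mathbb E[N_{s,t}\mid X_t]=0$.*

*Proof.* Suppose first that $s>0$. Fix $r>t$ and $g\in\mathrm C(\overline{\mathcal M})$. Put $G=g(X_r)$ and $v_u(x)=\int_{\mathcal M}q_{r-u}(x,y)g(y)\,\mathrm dy$. By (H1), $v$ is smooth on $[s,t]\times\overline{\mathcal M}$ and

$$
\mathbb E[G\mid\mathcal F_u]=v_u(X_u),\qquad \partial_uv_u=-\tfrac12\Delta v_u,\qquad \partial_{\mathbf n}v_u=0\text{ on }\partial\mathcal M. \tag{8}
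$$

*The noise.* By Itô's formula, (2) and (8), we have $v_t(X_t)=v_s(X_s)+\int_s^t\langle\nabla v_u(X_u),\mathrm dW_u\rangle$. Conditioning on $\mathcal F_t$ and using the Itô isometry gives

$$
\mathbb E[G\,(W_t-W_s)]=\mathbb E\int_s^t\nabla v_u(X_u)\,\mathrm du=\int_s^t\!\!\int_{\mathcal M}p_u\nabla v_u\,\mathrm dx\,\mathrm du. \tag{9}
$$

*The score.* Conditioning on $\mathcal F_u$ under the time integral gives

$$
\mathbb E\Big[G\int_s^t\nabla\log p_u(X_u)\,\mathrm du\Big]=\int_s^t\!\!\int_{\mathcal M}v_u\nabla p_u\,\mathrm dx\,\mathrm du. \tag{10}
$$

*The displacement.* In the same way, $\mathbb E[G\,X_u]=\int_{\mathcal M}x\,v_up_u\,\mathrm dx$. Let $J_u=p_u\nabla v_u-v_u\nabla p_u$. By (3) and (8),

$$
2\,\partial_u(v_up_u)=-\operatorname{div}J_u,\qquad \langle J_u,\mathbf n\rangle=0\text{ on }\partial\mathcal M .
$$

The divergence theorem, applied to $x_iJ_u$ for each coordinate $i$, therefore yields

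$$
2\,\mathbb E[G\,(X_t-X_s)]=-\int_s^t\!\!\int_{\mathcal M}x\operatorname{div}J_u\,\mathrm dx\,\mathrm du=\int_s^t\!\!\int_{\mathcal M}J_u\,\mathrm dx\,\mathrm du. \tag{11}
$$

Subtracting (10) and (11) from (9), we obtain $\mathbb E[g(X_r)N_{s,t}]=0$. Letting $r\downarrow t$, dominated convergence gives $\mathbb E[g(X_t)N_{s,t}]=0$ for every continuous $g$, which is the claim. The case $s=0$ follows because, by (4), $N_{s,t}\to N_{0,t}$ in $\mathrm L^1$ as $s\downarrow0$. ∎

*Proof of Theorem 3.1.* Define the continuous process $B_t=N_{T-t,T}$, so that $B_0=0$ and (5) holds by (1). Since $|\overleftarrow k|_t=|k|_T-|k|_{T-t}$, the change of variable $s\mapsto T-s$ turns (2) into (6). It remains to check the hypotheses of Lévy's characterisation for $B$.

*Adaptedness.* Let $\chi_m=\min\{1,m\operatorname{dist}(\cdot,\partial\mathcal M)\}$. By (2), and because $\mathbb P(X_u\in\partial\mathcal M)=0$ for $u>0$,

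$$
\int_s^t\chi_m(X_u)\,\mathrm dX_u=\int_s^t\chi_m(X_u)\,\mathrm dW_u\xrightarrow[m\to\infty]{\mathrm L^2}W_t-W_s .
$$

The left side is a limit in probability of Riemann sums built from $(X_u)_{u\in[s,t]}$. Hence $N_{s,t}$ is almost surely a measurable function of this piece of path. Thus $B$ is $(\mathcal G_t)$-adapted, and by (5) so is $\overleftarrow k$.

*Martingale property.* For $0\le a<b\le T$, the increment $B_b-B_a=N_{T-b,T-a}$ is $\mathcal F_{T-a}$-measurable. By the Markov property, $\mathcal F_{T-a}$ and $\mathcal G_a$ are conditionally independent given $X_{T-a}$. Lemma A.1 then gives

$$
\mathbb E[B_b-B_a\mid\mathcal G_a]=\mathbb E[N_{T-b,T-a}\mid X_{T-a}]=0 .
$$

*Quadratic variation.* By (1) and (7),

$$
B_t=(W_{T-t}-W_T)+2\overleftarrow k_t-\int_{T-t}^T\nabla\log p_u(X_u)\,\mathrm du .
$$

The first term is a Brownian motion in its own filtration, and the other two are continuous with bounded variation. Quadratic covariations are limits in probability of sums over partitions, so they do not depend on the filtration. Hence $[B^i,B^j]_t=\delta_{ij}t$.

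By Lévy's characterisation (Revuz & Yor, 1999, Chapter IV, Theorem 3.6), $B$ is a $(\mathcal G_t)$-Brownian motion on $[0,T]$. ∎
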